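# Variance-Adaptive Regret With No Leading Logarithm, Even Without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-based bonuses make $Q$-learning provably efficient even when its estimates start at zero: Rashid et al. (2020) prove a regret of $O(\sqrt{H^4SAT\log(SAT/p)})$ with probability $1-p$. That bound charges every state-action pair for the largest possible noise. We give a model-free algorithm whose regret over $K=T/H$ episodes is, with probability $1-p$,
$$O\big(\mathfrak C\sqrt{K\log(2/p)}\big)+\tilde O(H^2SA),\qquad \mathfrak C=\max_\pi\sum_{x}\sigma_*(x)\sqrt{d^\pi(x)} .$$
Here $\sigma_*(x)$ is the standard deviation of the optimal Bellman target at $x=(s,a,t)$, and $d^\pi(x)$ is the probability that a mixture of policies $\pi$ visits $x$. The algorithm is not told $\mathfrak C$. This quantity is at most $\sqrt{H^3SA}$ and vanishes in deterministic environments. The leading term has no logarithm of $S$, $A$, $H$ or $K$. To our knowledge, no earlier variance-adaptive bound has this property, even for model-based methods. We prove a matching lower bound for every variance profile on a standard family of hard environments.

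## 1 Introduction

How much a reinforcement learning (RL) agent must explore depends on how noisy its environment is. A few visits reveal the value of an action whose outcome barely varies, whereas a noisy action must be tried many times. Worst-case regret bounds ignore this difference.

Model-free algorithms store a few numbers per state-action pair and no transition model. OPIQ (Rashid et al., 2020) is one of them. It adds a bonus $C/(N+1)^M$ to zero-initialised $Q$-values and, for $M\ge1$, retains the regret $O(\sqrt{H^4SAT\log(SAT/p)})$ of UCB-H (Jin et al., 2018). Later work has sharpened this rate in two separate ways. Some bounds adapt to the variance of the environment, but they carry logarithmic factors, and the model-free one also has an additive term of order $K^{1/4}$ (Zhou et al., 2023; Zhang et al., 2024). One bound has no logarithm in its leading term, but it is model-based and worst-case (Zamir et al., 2026).

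Take one state and $A$ actions whose rewards have standard deviations $\sigma_1,\dots,\sigma_A$. A bound in terms of the largest variance is of order $\max_a\sigma_a\sqrt{AK}$, times logarithms. Our leading term is of order $(K\sum_a\sigma_a^2)^{1/2}$, so each action is charged only for its own noise. We prove the corresponding statement for every finite-horizon environment.

Our algorithm, Optimistic Margin-Tuned $Q$-Learning (OMTQ), keeps the separation that OPIQ makes between estimate and optimism. For most of the run its optimistic values are, up to clipping and a lower-order term,
$$Q^+(x)=Q(x)+\frac{C(x)}{N(x)^{3/4}} .$$
The scale $C(x)$ is computed from the spare optimism, or *margin*, left at $x$ by a short warm-up. We show that these margins spread exploration across the environment in the right proportions.

Theorem 1 gives the resulting bound. With memory $\tilde O(SAH)$, it improves the leading terms of the two model-based results above. It also gives polylogarithmic regret in deterministic environments, which Zhou et al. (2023) suggested might be out of reach for variance-adaptive model-free methods.

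## 2 Background

We use the tabular setting of Rashid et al. (2020). A Markov Decision Process (MDP) has $S$ states, $A$ actions and horizon $H$. Transition and reward distributions are unknown and may depend on the timestep. Rewards lie in $[0,1]$, and starting states are drawn independently from $\rho$.

States are tagged with their timestep, and all functions of the state vanish at timestep $H+1$. There are $D=SAH$ triples $x=(s,a,t)$, and $s_x$ denotes the state of $x$. If $(r,s')$ is the outcome of $x$, we write
$$P_xf=\mathbb E f(s'),\qquad \mathbb V_xf=\operatorname{Var}f(s'),\qquad \mathcal T_xf=\mathbb E[r+f(s')],\qquad f(\rho)=\mathbb E_{s\sim\rho}f(s).$$

Policies are deterministic and Markov. The probability that $\pi$ visits $x$ is $d^\pi(x)$, and $\langle d,g\rangle=\sum_xd(x)g(x)$. A *mixture* draws a policy at random at the start of the episode. The agent plays $\pi^k$ in episodes $k=0,\dots,K-1$. We put $T=KH$ and
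$$\operatorname{Regret}(K)=\sum_k\big(V^*-V^{\pi^k}\big)(s_1^k).$$

Let $\sigma_*(x)^2=\operatorname{Var}(r+V^*(s'))$. For $\varepsilon\in(0,\infty]$ define
$$\mathfrak C_\varepsilon=\max\Big\{\sum_x\sigma_*(x)\sqrt{d^\pi(x)}\ :\ \pi\text{ a mixture with }V^\pi(\rho)\ge V^*(\rho)-\varepsilon\Big\},\qquad \mathfrak C=\mathfrak C_\infty .$$
Thus $\mathfrak C_\varepsilon$ counts only the noise that near-optimal behaviour can reach. Memory is measured in stored numbers, and $\tilde O$ hides powers of $\log(2SAT/p)$.

## 3 Optimistic Margin-Tuned $Q$-Learning

We first explain the design informally. We then give the algorithm and its guarantees.

### 3.1 Motivations

**A bonus that is valid everywhere costs a logarithm.** A union bound over triples and counts puts a factor $\iota\approx\log(SAT/p)$ into the bonus. To pay only $L\approx\log(2/p)$, we let the value at $x$ fall short by a tolerance of about $u(x)$. For targets of variance $\sigma^2$, the bonus $(L\sigma^2/N)^{3/4}u^{-1/2}$ achieves this. Over $N$ visits it costs about $L\sigma^2/u+uN$. We therefore need tolerances whose sum along any good policy is small, and for which $\sum_x\sigma^2(x)/u(x)$ is also small. Both conditions depend on the unknown MDP.

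**A short warm-up finds such tolerances.** For about $K/\iota$ episodes we use twice a safe bonus. This period is short enough to absorb the logarithm. The spare half of the bonus leaves a known margin $\delta(x)$ in the Bellman inequality at $x$. Along any policy, the margins sum to at most the amount by which that policy is overestimated. Since they are Bernstein bonuses, they also keep $\sum_x\sigma^2(x)/\delta(x)$ small. We take $u(x)$ to be a fixed multiple of $\delta(x)$.

**Stale targets are corrected rather than forgotten.** We average targets against a frozen reference value function and subtract an estimate of how far the values have fallen since. The fall is split over several time scales. We show that the error of this correction is a small fraction of the overestimation by the reference, plus a term linear in $SAH$. This holds however unevenly the visits to a triple are spread in time.

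### 3.2 Tabular Reinforcement Learning

The inputs are $K$, $p\in(0,1)$ and an integer $b\ge2$ that controls memory. Set
$$\iota=\lceil8\log(2SAT/p)\rceil,\qquad L=\log(180/p),\qquad \gamma=\frac{\sqrt L}{16\,\iota}.$$
If $K<\iota$, any behaviour satisfies our bounds, so assume $K\ge\iota$. The algorithm divides all rewards by $2H$ and caps the values at timestep $t$ at $c_t=\frac12+\frac{H-t+1}{2H}\le1$. Let $Q^k$ be the table $Q^+$ at the start of episode $k$, and let $V^k(s)=\max_aQ^k(s,a)$.

**Epochs and blocks.** Let $\tau$ be the largest power of two with $\tau\le K/\iota$. The *warm-up epochs* are $\{0\},[1,2),[2,4),\dots,[\tau/2,\tau)$, and the *final epoch* is $[\tau,K)$. The *reference* $U$ of an epoch is $V^k$ at its first episode.

Let $m=\lceil\log_bK\rceil$. For $0\le j\le m$, cut each epoch, from its start, into *level-$j$ blocks* of $b^j$ episodes; the last may be shorter. Let $\lfloor k\rfloor_j$ be the first episode of the level-$j$ block containing $k$. Define
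$$\Delta_j^k=V^{\lfloor k\rfloor_{j+1}}-V^{\lfloor k\rfloor_j}\quad(0\le j<m),\qquad\text{so that}\qquad \sum_{j<m}\Delta_j^k=U-V^k. \tag{1}$$
The function $\Delta_j^k$ does not change within a level-$j$ block.

**The lower estimator.** This estimator reads a stream of nonnegative numbers in stages $i=0,1,\dots$. Stage $i$ consists of $13\iota$ consecutive groups of $2^i$ numbers. The output is initially $0$. When stage $i$ ends, the output becomes the smallest group sum of that stage divided by $2^i+1$. The estimator needs $O(1)$ memory.

**Bonuses.** Suppose $x$ has been visited $n$ times in the current epoch. Let $\bar Y$ and $\hat v$ be the mean and unbiased sample variance of the targets $r+U(s')$ from these visits, with $\hat v=0$ if $n=1$. Put
$$\hat\sigma=\sqrt{\hat v}+2\sqrt{\iota/n},\qquad B=\hat\sigma\sqrt{2\iota/n}+\iota^2/n,$$
$$\text{bonus}=\begin{cases}2B&\text{in the warm-up},\\[4pt] \min\Big\{B,\ \dfrac{2(L\hat\sigma^2)^{3/4}}{\sqrt{\gamma\delta(x)}\;n^{3/4}}+\dfrac\iota n\Big\}&\text{in the final epoch}.\end{cases} \tag{2}$$
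If $\delta(x)=0$, the minimum is read as $B$.

> **Algorithm 1: OMTQ**
>
> Set $Q^+(s,a,t)\leftarrow c_t$ and $\delta(s,a,t)\leftarrow0$ for all triples.
>
> For each episode $k=0,\dots,K-1$:
>
> 1. If $k$ starts an epoch, reset every $n,\bar Y,\hat v$ to zero.
> 2. For each $j<m$, if $k$ starts a level-$j$ block, reset every lower estimator $G_j(x)$.
> 3. For each timestep $t=1,\dots,H$:
>    - Act greedily with respect to $Q^+$, breaking ties in a fixed order. Call the triple $x$ and observe $(r,s')$.
>    - Update $n,\bar Y,\hat v$ at $x$. For each $j<m$, feed $\Delta_j^k(s')$ to $G_j(x)$.
>    - Let $Q=\bar Y-\sum_{j<m}G_j(x)$ and $\tilde Q=\max\{0,\,Q+\text{bonus}\}$.
>    - If $\tilde Q<Q^+(x)$, set $Q^+(x)\leftarrow\tilde Q$ and, when $k<\tau$, also set $\delta(x)\leftarrow B$.

Every statistic that enters $Q$ starts at zero. The cap plays the part of the OPIQ bonus at count zero.

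**Theorem 1.** *There is an absolute constant $C$ such that for every MDP, every $\varepsilon\in(0,\infty]$ and all inputs $K,p,b$, with probability at least $1-p$,*
$$\operatorname{Regret}(K)\le C\Big(\mathfrak C_\varepsilon\sqrt{K\log(2/p)}+\iota^4\,\frac{\mathfrak C_\varepsilon^2}{\varepsilon}+\iota^{18}\,b^2H^2SA\Big). \tag{3}$$
*The same bound holds for the expected regret. OMTQ uses memory $O\big(SAH\,(1+\log_b(1+\frac K{SA}))\big)$.*

The algorithm does not depend on $\varepsilon$. Taking $\varepsilon=\infty$ and $b=2$ gives the bound in the abstract. If also $p=1/2$, the expected regret is $O(\mathfrak C\sqrt K)+\tilde O(H^2SA)$.

For a fixed $\nu>0$, the choice $b=\lceil(1+\frac K{SA})^\nu\rceil$ gives memory $O(SAH)$, as in OPIQ. The leading term is unchanged, and the last term grows by a factor of at most $(1+\frac K{SA})^{2\nu}$.

The proof bounds the overestimation accumulated during the warm-up. It then shows that the final epoch costs at most $O(\sqrt L)$ times that bound. It is given in Appendix B.

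To compare with earlier results, define
$$\mathsf v_1=\max_\pi\langle d^\pi,\sigma_*^2\rangle,\qquad \mathsf v_2=\max_\pi\mathbb E_{s_1\sim\rho}\operatorname{Var}^\pi\Big(\sum_tr_t\,\Big|\,s_1\Big),\qquad \mathsf v=\min\{\mathsf v_1,\mathsf v_2\}.$$
Let $Z\le SAH$ be the number of reachable triples with $\sigma_*(x)>0$.

**Corollary 1.** *With probability at least $1-p$, and also in expectation,*
$$\operatorname{Regret}(K)\le C\Big(\sqrt{Z\,\mathsf v\,K\log(2/p)}+\iota^{18}b^2H^2SA\Big).$$
*Moreover, $\mathsf v\le HV^*(\rho)\le H^2$ and $\mathfrak C\le\sqrt{H^3SA}$.*

The proof is in Appendix C. In the worst case the leading term is $\sqrt{H^2SAT\log(2/p)}$. This saves a factor $H$ over OPIQ and removes $SAT$ from the logarithm. In a deterministic MDP the leading term is zero, and $b=2$ gives regret $\tilde O(H^2SA)$.

Appendix A shows that $\mathfrak C\sqrt{K\log(2/p)}$ cannot be improved by more than a constant factor on a standard family of MDPs, whatever variances are prescribed. It also shows that $\mathfrak C$ can be smaller than $\sqrt{Z\mathsf v}$ by a factor of order $\sqrt{SAH}$.

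## 4 Related Work

**Worst-Case Bounds:** Azar et al. (2017) reach the minimax rate up to logarithms using a model, and Domingues et al. (2021) give the lower bound of order $\sqrt{H^3SAK}$. Zhang et al. (2020) reach that rate, again up to logarithms, without a model. We use their idea of a frozen reference. Li et al. (2021) and Zhang et al. (2025) reduce the additive term to $\tilde O(H^6SA)$.

Zamir et al. (2026) remove the logarithms from the leading term of the expected regret of a model-based algorithm. They build on MOSS (Audibert & Bubeck, 2009) and average failures of optimism over an occupancy measure, as we do. Their bonus is tuned by one worst-case budget. Tuning each triple by its own margin is what makes our bound adaptive.

**Variance-Dependent Bounds:** Zanette & Brunskill (2019) obtain such bounds without domain knowledge. Zhang et al. (2024) prove $\tilde O(\sqrt{SAH\mathsf vK}+H^2SA)$ with a model, up to minor differences in the definition of $\mathsf v$. Zhou et al. (2023) give the closest model-free result. They also bound the regret by the variance accumulated along their algorithm's own trajectories, which is not directly comparable with our bound.

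| Algorithm | Leading term | Additive term | Memory |
|---|---|---|---|
| Rashid et al. (2020) | $\sqrt{H^5SAK\iota}$ | none | $SAH$ |
| Zhang et al. (2025) | $\iota\sqrt{H^3SAK}$ | $\tilde O(H^6SA)$ | $SAH$ |
| Zhou et al. (2023), model-free | $\tilde O(\sqrt{SAH\mathsf vK})$ | $\tilde O(\mathrm{poly}(S,A,H)K^{1/4})$ | $SAH$ |
| Zhang et al. (2024) | $\tilde O(\sqrt{SAH\mathsf vK})$ | $\tilde O(H^2SA)$ | $S^2AH$ |
| Zamir et al. (2026), in expectation | $\sqrt{H^3SAK}$ | $\tilde O(H^3S^2A)$ | $S^2AH$ |
| OMTQ, $b=2$ | $\min\{\mathfrak C,\sqrt{Z\mathsf v}\}\sqrt{K\log(2/p)}$ | $\tilde O(H^2SA)$ | $SAH\log(2+\frac K{SA})$ |

**Estimators and Bonuses:** Chen et al. (2026) use dyadic snapshots of the value function, together with variance bounds derived from Bellman inequalities, in the generative-model setting. They can sample any pair at will, and they slow their value updates. We cannot choose where to sample, and Lemma 5 takes the place of slowing down.

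Cassel et al. (2024) use minima of batch means as confidence bounds, and Cassel & Rosenberg (2026) use quantiles of batch means in MDPs. Our lower estimator is a streaming version of this idea. Bonuses that decay faster than $N^{-1/2}$ appear in Simchi-Levi et al. (2022) for bandits, and in Rashid et al. (2020) and Lee & Oh (2025) for MDPs.

## 5 Conclusions and Future Work

We have shown that a model-free agent can adapt to the variance at every state-action pair with no superfluous logarithm in the leading term. The margins left by a short optimistic warm-up supply all the tuning that is needed.

The result has limitations. It concerns OMTQ and not the original OPIQ update. It uses a known $K$ and independent starting states. The power of $\iota$ in the additive term is large and has not been optimised, so the gain appears only when that term is dominated. Finally, the bound is not optimal on each individual MDP: with fixed gaps, regret logarithmic in $K$ is possible. It would be useful to obtain the additive term $\tilde O(H^2SA)$ with memory exactly $O(SAH)$.

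## A Necessity of the Leading Term

We use the construction of Domingues et al. (2021), with unequal variances.

**Proposition 1.** *Let $S\ge6$, $A\ge2$, $H\ge4\log_2S$ and $p\le1/8$. There is an integer $n\ge SAH/32$ with the following property. For every nonzero $\sigma\in[0,H/6]^n$, every sufficiently large $K$ and every algorithm, there is an MDP such that:*

- *$\sigma_*\le\sigma_i$ at the $i$th of $n$ designated triples, and $\sigma_*=0$ elsewhere;*
- *$\mathfrak C\le\|\sigma\|_2$;*
- *$\operatorname{Regret}(K)\ge\frac1{16}\|\sigma\|_2\sqrt{K\log(2/p)}$ with probability greater than $p$.*

*Proof.* Put $H_1=\lceil H/2\rceil$, $H_2=H-H_1\ge H/3$ and $\Delta=\|\sigma\|_2\sqrt{\log(1/(4p))/(16K)}$. Let $h$ be the largest integer with $2^{h+1}-1\le S-4$. Then $2^h\ge S/8$ and $h+1\le H/4$.

The MDP has a starting state $w$, a full binary tree of depth $h$, and absorbing states $z_0,z_{1/2},z_1$. At timesteps $t\le H_1-h-1$, the agent may stay at $w$ or move to the root. After that, $w$ is absorbing. At inner nodes the action selects a child.

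An *arm* is a triple consisting of a leaf, an action and a timestep in $[h+2,H_1]$. There are $n\ge SAH/32$ arms. Rewards are zero up to timestep $H_1$. Afterwards $z_y$ pays $y$ per step and $w$ pays $\frac12+\Delta/H_2$. Unreachable triples are self-loops with zero reward.

Let $q_i=(2\sigma_i/H_2)^2\le1$. In $\mathcal M_0$, arm $i$ leads to each of $z_1$ and $z_0$ with probability $q_i/2$, and otherwise to $z_{1/2}$. For $\sigma_i>0$, the MDP $\mathcal M_i$ changes these two probabilities, at arm $i$ only, to $q_i(1\pm\xi_i)/2$, where $\xi_i=4\Delta/(q_iH_2)$. Take $K$ so large that every $\xi_i\le1/2$ and $\Delta\le H_2/2$.

All these MDPs satisfy the first claim. An episode pulls at most one arm, so Cauchy–Schwarz gives the second.

Let $\mathcal A$ be the event that the agent stays at $w$ throughout at least $K/2$ episodes. In $\mathcal M_0$, staying beats every arm by $\Delta$. In $\mathcal M_i$, arm $i$ beats staying by $\Delta$. The regret is therefore at least $K\Delta/2$ on $\mathcal A^c$ in $\mathcal M_0$, and on $\mathcal A$ in $\mathcal M_i$.

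In $\mathcal M_0$, some arm $i$ with $\sigma_i>0$ is pulled at most $K\sigma_i^2/\|\sigma\|_2^2$ times in expectation. Each pull contributes $-\frac{q_i}2\log(1-\xi_i^2)\le q_i\xi_i^2=4\Delta^2/\sigma_i^2$ to the divergence between the laws of the interaction. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac14\log\frac1{4p}$.

If both $\mathbb P_0(\mathcal A^c)\le p$ and $\mathbb P_i(\mathcal A)\le p$, data processing would give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge\mathbb P_0(\mathcal A)\log\frac1{\mathbb P_i(\mathcal A)}-\log2\ge\frac12\log\frac1{4p},$$
a contradiction. Finally, $\log\frac1{4p}\ge\frac14\log\frac2p$ for $p\le1/8$, so $K\Delta/2$ is at least the stated bound. ∎

For $\sigma_i=H/(6i)$, the MDP $\mathcal M_0$ has $\mathfrak C\le H/4$, whereas $\sqrt{Z\mathsf v}=H\sqrt n/6$.

## B Proof of Theorem 1

We work with rewards divided by $2H$, and rescale $\sigma_*$, $\varepsilon$ and $\mathfrak C_\varepsilon$ accordingly. In these units, put
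$$\Xi=\mathfrak C_\varepsilon\sqrt K+\iota^3\mathfrak C_\varepsilon^2/\varepsilon+\iota^{17}b^2D .$$
We have $L\le\iota$ and $L\le8\log(2/p)$. It therefore suffices to bound the regret by $C\sqrt L\,\Xi$.

Throughout, $C$ is an absolute constant that may change between occurrences. We use the following elementary facts.

- $\iota\ge6$, $L\ge2$ and $\iota\tau\le K\le2\iota\tau$.
- The number of epochs, $m$ and $1+\log_2K$ are each at most $\iota$.
- $Q^k$ and $V^k$ are nonincreasing in $k$.
- $Q^k$, $V^k$, $\Delta_j^k$ and $r+V^k(s')$ always lie in $[0,1]$.
- An update at timestep $t$ affects no later choice in the same episode, so $\pi^k$ is greedy for $Q^k$.

Write $d^k=d^{\pi^k}$, and let $d^*$ be the occupancy of an optimal policy.

### B.1 Concentration

**Fact 1** (Maurer & Pontil, 2009, Theorems 3 and 10). *Take $n$ i.i.d. variables in $[0,1]$ with mean $\mu$, variance $\sigma^2$, sample mean $\bar Y_n$ and unbiased sample variance $\hat v$. With probability at least $1-2e^{-\iota}$,*
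$$|\bar Y_n-\mu|\le\sigma\sqrt{2\iota/n}+\iota/(3n). \tag{4}$$
*For $n\ge2$, with probability at least $1-2e^{-\iota}$, we have $|\sqrt{\hat v}-\sigma|\le\sqrt{2\iota/(n-1)}$.*

**Fact 2** (Feige, 2006, Theorem 1). *If $X_1,\dots,X_q$ are independent and nonnegative with mean $1$, then $\mathbb P(\sum_iX_i<q+1)\ge1/13$.*

**Fact 3.** *Let $X_k\in[0,c]$ be a finite adapted sequence with conditional means $\bar X_k$. Each of the following holds with probability at least $1-e^{-\iota}$:*
$$\sum X_k\le2\sum\bar X_k+c\iota,\qquad\qquad\sum\bar X_k\le2\sum X_k+2c\iota .$$

Fact 3 is Markov's inequality for the exponential supermartingales given by $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

For $\theta>0$ let
$$\psi_\theta(z)=\frac{z^2}{\theta+|z|}.$$
This function increases in $|z|$, decreases in $\theta$, and satisfies $\psi_\theta(2z)\le4\psi_\theta(z)$.

**Lemma 1.** *Feed the lower estimator i.i.d. copies of $X\in[0,1]$ with mean $\mu$, and let $G^{(n)}$ be its output after $n$ inputs. With probability at least $1-2Ke^{-\iota}$, we have $G^{(n)}\le\mu$ for all $n\le K$, and*
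$$\sum_{n\le N}(\mu-G^{(n)})\le C\iota^3\theta+2N\,\mathbb E\psi_\theta(X-\mu)$$
*for all $N\le K$ and all positive $\theta\ge\mu$.*

*Proof.* The case $\mu=0$ is trivial, so let $\mu>0$. By Fact 2, a given stage outputs more than $\mu$ with probability at most $(12/13)^{13\iota}\le e^{-\iota}$.

For $y\ge-1$ we have $e^{-y}\le1-y+2y^2/(1+|y|)$. Apply this to $y=(X-\mu)/\theta$ and use Markov's inequality. With probability at least $1-e^{-\iota}$, a given group of size $q$ has sum at least
$$q\mu-\theta\iota-2q\,\mathbb E\psi_\theta(X-\mu).$$
We use this at the deterministic $\theta\ge\mu$ that maximises the expression. It then holds for all $\theta\ge\mu$ at once. Take a union bound over the at most $K$ stages and $K$ groups.

The output of a stage with group size $q$ is then at least $\mu-2\iota\theta/q-2\mathbb E\psi_\theta(X-\mu)$. It stays in force for $26\iota q$ values of $n$, and there are at most $\iota$ stages. Before the first stage ends there are fewer than $13\iota$ terms, each equal to $\mu\le\theta$. Summing gives the claim. ∎

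**Lemma 2.** *Let $Y_1,Y_2,\dots\in[0,1]$ be i.i.d. with mean $\mu$ and variance $\sigma^2$. Fix $u>0$ and put $y_n=(L\sigma^2/(u^2n))^{1/4}$. There is a random variable $W\ge1$ with $\mathbb E[W^3-1]\le p/3$ such that, for every $n$ at which (4) holds,*
$$|\bar Y_n-\mu|\le u\,(1+y_n^3+4Wy_n^2)+\iota/n. \tag{5}$$

*Proof.* If $\sigma=0$, take $W=1$. Otherwise let $M_n=n(\bar Y_n-\mu)$ and $\eta_i=8^iu/\sigma^2$ for integers $i\ge0$. Define
$$W=\max\Big\{1,\ \sup_{i:\,\eta_i\le1}\ \sup_n\frac{\eta_i|M_n|-n\eta_i^2\sigma^2}{2^iL}\Big\}.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, the processes $\exp(\pm\eta M_n-n\eta^2\sigma^2)$ are supermartingales when $0<\eta\le1$. The maximal inequality gives, for $w\ge1$,
$$\mathbb P(W>w)\le2\sum_{i\ge0}e^{-2^iLw}\le4e^{-Lw}.$$
Hence $\mathbb E[W^3-1]\le12\int_1^\infty w^2e^{-Lw}\,dw\le60e^{-L}=p/3$.

Given $n$, choose $i$ with $2^i\le\max\{1,y_n\}<2^{i+1}$. Then $8^i\le1+y_n^3$ and $y_n^2\le4\cdot4^i$. If $\eta_i\le1$, then
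$$|\bar Y_n-\mu|\le\eta_i\sigma^2+\frac{2^iLW}{\eta_in}=u\big(8^i+4^{-i}Wy_n^4\big),$$
which gives (5). If $\eta_i>1$, then $\sigma^2<8^iu$, and (4) gives $|\bar Y_n-\mu|\le\sigma^2+\iota/n$. This also gives (5). ∎

**Notation.** Let $\mathcal J$ be an epoch. Write $U_{\mathcal J}$ for its reference and $\sigma_{\mathcal J}(x)^2$ for the variance of $r+U_{\mathcal J}(s')$ at $x$. Let $N_{\mathcal J}(x)$ be the number of visits to $x$ in $\mathcal J$, and let $\bar N_{\mathcal J}=\sum_{k\in\mathcal J}d^k$. The triple visited at timestep $t$ of episode $k$ is $x_t^k$. Define
$$e_k(x)=Q^k(x)-\mathcal T_xV^k,\qquad f_i^k=V^{\lfloor k\rfloor_i}-V^k\quad(0\le i\le m).$$
For $f$ with values in $[0,1]$, define
$$\Gamma_x(f)=P_x\,\psi_{P_xf+1/K}(f-P_xf)\in[0,1].$$
Note that $f_0^k=0$ and $\Delta_j^k=f_{j+1}^k-f_j^k$.

**The good event.** Epochs and blocks start at deterministic episodes. Given the history before such an episode, the later outcomes at $x$ form an initial segment of an i.i.d. sequence, which we extend with independent draws. The reference of the epoch, or the function $\Delta_j^k$ of the block, is fixed by that history. We may therefore require all of the following.

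- Fact 1 holds for every triple, epoch and $n\le K$.
- Lemma 1 holds for every triple, level $j<m$ and level-$j$ block.
- For every epoch and triple, these instances of Fact 3 hold:

$$N_{\mathcal J}(x)\le2\bar N_{\mathcal J}(x)+\iota, \tag{6}$$
$$\sum_{k\in\mathcal J}\langle d^k,(e_k)_+\rangle\le2\sum_{k\in\mathcal J}\sum_t\big(e_k(x_t^k)\big)_++2H\iota, \tag{7}$$
$$\sum_{k\in\mathcal J}\sum_t\sum_{i=1}^m\Gamma_{x_t^k}(f_i^k)\le2\sum_{k\in\mathcal J}\sum_{i=1}^m\langle d^k,\Gamma(f_i^k)\rangle+H\iota^2, \tag{8}$$
$$\operatorname{Regret}(K)\le2\sum_k(V^*-V^{\pi^k})(\rho)+\iota. \tag{9}$$

This good event fails with probability at most $10DK^3e^{-\iota}\le p/(3K)$. On it, $\sigma_{\mathcal J}\le\hat\sigma\le\sigma_{\mathcal J}+4\sqrt{\iota/n}$; for $n=1$ this is automatic. Consequently
$$|\bar Y-\mathcal T_xU_{\mathcal J}|\ \le\ \sigma_{\mathcal J}(x)\sqrt{2\iota/n}+\iota^2/n\ \le\ B\ \le\ \sigma_{\mathcal J}(x)\sqrt{2\iota/n}+2\iota^2/n. \tag{10}$$

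**The variable $\omega$.** From now on, $\delta$ denotes the margins at the end of the warm-up. For the final epoch we write $U=V^\tau$ and $\sigma=\sigma_{[\tau,K)}$.

Condition on the warm-up. For each $x$ with $\delta(x)>0$, apply Lemma 2 to its final-epoch targets with $u=\gamma\delta(x)$, and call the resulting variable $W_x$. Let $\omega_1$ and $\omega_2$ be the averages of $W_x^3$ over these triples, with weights proportional to $d^*(x)\delta(x)$ and $\sigma(x)^2/\delta(x)$ respectively. An average with zero total weight is set to $1$.

The weights are fixed by the warm-up, so $\mathbb E[\omega_i-1]\le p/3$. Also $\omega_i\ge1$. Thus $\omega=\max\{\omega_1,\omega_2\}$ satisfies
$$\mathbb P(\omega>2)\le2p/3,\qquad\mathbb E\,\omega\le2. \tag{11}$$
All statements about the run below are made on the good event.

### B.2 Margins

Suppose $x$ is visited in episode $k\in\mathcal J$. Let
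$$\beta_k(x)=\sum_{j<m}\big(P_x\Delta_j^k-G_j(x)\big),$$
using the outputs just after that visit. Each summand is nonnegative by Lemma 1. By (1),
$$Q+\text{bonus}-\mathcal T_xV^k=(\bar Y-\mathcal T_xU_{\mathcal J})+\text{bonus}+\beta_k(x). \tag{12}$$
Put $\zeta(x)=\delta(x)\min\{11\gamma W_x^3,\ \iota\}$, with $\zeta(x)=0$ when $\delta(x)=0$.

**Lemma 3.** *We have $e_k\ge0$ for $k\le\tau$, $e_\tau\ge\delta$, and $e_k\ge-\zeta$ for $k\ge\tau$.*

*Proof.* The caps give $e_0\ge0$. While $Q^+(x)$ is unchanged, $e_k(x)$ cannot decrease, because $V^k$ is nonincreasing. Clipping at zero only raises $\tilde Q$. It therefore suffices to bound (12) from below at each update.

In the warm-up, (10) shows that (12) is at least $B$, which is the margin recorded. In the final epoch, (12) is nonnegative if the bonus equals $B$.

Otherwise $\delta(x)>0$. With $u=\gamma\delta(x)$ and $y_n$ as in Lemma 2, the bonus is at least $2uy_n^3+\iota/n$. Recall that $\max_{y\ge0}(cy^2-y^3)=4c^3/27$. By (5), the negative of (12) is at most
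$$u(1+4W_xy_n^2-y_n^3)\le11uW_x^3 .$$
We also have $\sigma\sqrt{2\iota/n}=u\sqrt{2\iota/L}\,y_n^2\le u\sqrt\iota\,y_n^2$. So by (4), the same quantity is at most
$$u(\sqrt\iota\,y_n^2-y_n^3)\le u\,\iota^{3/2}\le\iota\,\delta(x). \qquad∎$$

For any function $f$ and policy $\pi$, telescoping along an episode gives
$$\sum_xd^\pi(x)\big(f(s_x)-P_xf\big)=f(\rho). \tag{13}$$
Apply this to $V^k$, subtract the expected rewards, and use $Q^k(x)\le V^k(s_x)$. We obtain
$$\langle d^\pi,e_k\rangle\le(V^k-V^\pi)(\rho),\qquad\text{with equality for }\pi=\pi^k. \tag{14}$$
With Lemma 3, this gives, for every $\pi$ and every $k\ge\tau$,
$$\langle d^\pi,\delta\rangle\le(U-V^\pi)(\rho),\qquad(V^*-V^k)(\rho)\le\langle d^*,\zeta\rangle. \tag{15}$$
Lemma 3 also gives $\delta\le1$. For $k\le\tau$ it gives $V^k(s_x)\ge\mathcal T_xV^k$ for all $x$, and so $V^k\ge V^*$ by backward induction.

**Lemma 4.** *Let $f$ take values in $[0,1]$. Suppose that $g(x)\ge0$ and $P_xf\le f(s_x)+g(x)$ whenever $d^\pi(x)>0$. Then*
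$$\langle d^\pi,\mathbb Vf\rangle\le2\big(f(\rho)+\langle d^\pi,g\rangle\big),\qquad\langle d^\pi,\Gamma(f)\rangle\le2\iota\big(f(\rho)+\langle d^\pi,g\rangle\big).$$

*Proof.* Let $\phi$ be nondecreasing and $\ell$-Lipschitz on $[0,1]$, with $\phi(0)=0$. Then $\phi(P_xf)\le\phi(f(s_x))+\ell g(x)$. Applying (13) to $\phi\circ f$ gives
$$\sum_xd^\pi(x)\big[\phi(P_xf)-P_x\phi(f)\big]\le\ell\big(f(\rho)+\langle d^\pi,g\rangle\big).$$
For $\phi(y)=2y-y^2$, the bracket equals $\mathbb V_xf$ and $\ell=2$.

For the second claim, take $\phi'(y)=\log\frac{1+1/K}{y+1/K}$, so that $\ell=\log(K+1)\le\iota$. Let $\mu=P_xf$. Between $\mu$ and $y$ we have $\phi''\le-1/(\mu+1/K+|y-\mu|)$. Taylor's theorem gives
$$\phi(y)\le\phi(\mu)+\phi'(\mu)(y-\mu)-\tfrac12\psi_{\mu+1/K}(y-\mu).$$
The bracket is therefore at least $\Gamma_x(f)/2$. ∎

For $k\le\tau$, Lemma 4 applies to $f=V^k-V^*$ with $g(x)=V^*(s_x)-\mathcal T_xV^*$. Since $\langle d^\pi,g\rangle=(V^*-V^\pi)(\rho)$, every policy satisfies
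$$\langle d^\pi,\mathbb V(V^k-V^*)\rangle\le2(V^k-V^\pi)(\rho)\qquad(k\le\tau). \tag{16}$$

### B.3 The Cost of Correcting Stale Targets

The next lemma bounds the correction error at a single triple. Large drops in value are charged to later visits. The argument is deterministic on the good event, so its thresholds may depend on the future.

**Lemma 5.** *Fix an epoch and a triple $x$, and let $\mathcal K$ be the set of episodes of the epoch in which $x$ is visited. For every integer $\Lambda\ge1$,*
$$\sum_{k\in\mathcal K}\beta_k(x)\le C\iota^6b^2\Lambda^2+\frac{C\iota}\Lambda\,\mathcal G,\qquad\text{where}\quad\mathcal G=\sum_{k\in\mathcal K}\sum_{i=1}^m\Gamma_x(f_i^k).$$

*Proof.* Fix a level $j<m$. We show that its contribution is at most $C\iota^5b^2\Lambda^2+C\mathcal G/\Lambda$. Summing over the at most $\iota$ levels then proves the lemma.

*Step 1: thresholds.* Let $I$ range over the level-$j$ blocks of the epoch that contain $n_I\ge1$ visits. Let $k_I$ be the first episode of $I$, and put $\Delta_I=V^{\lfloor k_I\rfloor_{j+1}}-V^{k_I}$.

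Let $\mathcal K_I$ consist of the first $b\Lambda n_I$ visits at or after $k_I$, and let $l_I$ be the last of them. If the epoch has too few such visits, call $I$ *late* and set $l_I=\infty$.

For $k\ge k_I$ in the epoch, let $i(I,k)$ be the least $i\ge j+1$ with $\lfloor k\rfloor_i=\lfloor k_I\rfloor_i$. It is at most $m$ and is nondecreasing in $k$.

For late blocks set $\theta_I=4$. For the others set
$$w_I=\lfloor k_I\rfloor_{i(I,l_I)},\qquad\theta_I=2\big(P_x(V^{w_I}-V^{l_I})+1/K\big).$$
Since the values are nonincreasing, every episode $k$ of the epoch with $k_I\le k\le l_I$ satisfies
$$\theta_I\ge2\big(P_xf^k_{i(I,k)}+1/K\big)\ge P_x\Delta_I. \tag{17}$$

*Step 2: the thresholds have a small sum.* We claim that for every episode $c$ of the epoch,
$$\#\{I:k_I\le c<l_I\}\le2b\Lambda\iota. \tag{18}$$
At most one of these blocks contains $c$, and the others end before $c$. Number the visits up to $c$ backwards as $1,2,\dots$. If $I$ ends before $c$ and $c<l_I$, then its $n_I$ visits have numbers below $b\Lambda n_I$. Their reciprocals therefore sum to more than $1/(b\Lambda)$. All the reciprocals together sum to at most $1+\log K\le\iota$, which proves (18).

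Taking $c$ to be the last episode of the epoch shows that at most $2b\Lambda\iota$ blocks are late.

Now fix $c$ and count the blocks that are not late and satisfy $w_I\le c<l_I$. Those with $k_I\le c$ are covered by (18). For the rest, let $i=i(I,l_I)$. Then $c$, $k_I$ and $l_I$ lie in one level-$i$ block, and there are two cases.

- If $i=j+1$, there are at most $b$ choices of $I$.
- If $i>j+1$, then $k_I$ and $l_I$ lie in different level-$(i-1)$ blocks. So $k_I\le c'<l_I$, where $c'$ is the last episode of one of the at most $b$ children of the level-$i$ block containing $c$. By (18), there are at most $2b^2\Lambda\iota$ choices of $I$ for each $i$.

Each $c$ thus lies in at most $Cb^2\Lambda\iota^2$ of the intervals $[w_I,l_I)$. We have $\sum_cP_x(V^c-V^{c+1})\le1$, and there are at most $K$ blocks. Therefore
$$\sum_I\theta_I\le Cb^2\Lambda\iota^2. \tag{19}$$

*Step 3: splitting the error.* For $z\ge-\theta$,
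$$\psi_{\Lambda\theta}(z)\le\frac3\Lambda\psi_\theta(z)+2(z-\theta)_+ .$$
Indeed, if $|z|\le2\theta$, the left side is at most $z^2/(\Lambda\theta)\le3\psi_\theta(z)/\Lambda$. If $z>2\theta$, it is at most $z\le2(z-\theta)$.

Apply Lemma 1 to block $I$ with threshold $\Lambda\theta_I$, which (17) permits. By (19), the contribution of level $j$ is at most
$$C\iota^5b^2\Lambda^2+\frac6\Lambda\sum_In_IP_x\psi_{\theta_I}(\Delta_I-P_x\Delta_I)+4\sum_In_IP_x(\Delta_I-\theta_I)_+ . \tag{20}$$

*Step 4: the first sum.* Let $k\in I$ be a visit. Then $k\le l_I$, $i(I,k)=j+1$ and $\Delta_I=f_{j+1}^k-f_j^k$. By (17),
$$\theta_I\ge P_xf_{j+1}^k+1/K\ge P_xf_j^k+1/K .$$
Using $\psi_\theta(z-z')\le4\psi_\theta(z)+4\psi_\theta(z')$, we get
$$P_x\psi_{\theta_I}(\Delta_I-P_x\Delta_I)\le4\Gamma_x(f_{j+1}^k)+4\Gamma_x(f_j^k).$$
The first sum in (20) is therefore at most $4\mathcal G$.

*Step 5: the second sum.* Late blocks contribute nothing, since $\Delta_I\le1$. The sum thus equals
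$$\frac1{b\Lambda}\sum_{I\text{ not late}}\ \sum_{k\in\mathcal K_I}P_x(\Delta_I-\theta_I)_+ .$$
Fix $k\in\mathcal K$ and $i$. Write $f=f_i^k$ and $\theta=P_xf+1/K$. Consider the blocks that are not late and have $k\in\mathcal K_I$ and $i(I,k)=i$. Divide them into $b$ classes according to their position within their level-$(j+1)$ parent.

Blocks in one class have different parents. Their intervals $[\lfloor k_I\rfloor_{j+1},k_I]$ are therefore disjoint, and all lie in $[\lfloor k\rfloor_i,k]$. Hence $\sum\Delta_I\le f$ pointwise within a class.

By (17), $\theta_I\ge2\theta$. The map $y\mapsto(y-2\theta)_+$ is superadditive on $[0,\infty)$. So within a class,
$$\sum(\Delta_I-\theta_I)_+\le(f-2\theta)_+\le2\psi_\theta(f-P_xf).$$
The last step holds because $f\ge2\theta$ implies $z:=f-P_xf\ge\theta$, and then $\psi_\theta(z)\ge z/2$.

Apply $P_x$ and sum over the classes, over $i$ and over $k$. The second sum in (20) is at most $2\mathcal G/\Lambda$, which completes the proof. ∎

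For an epoch $\mathcal J$ define
$$E_{\mathcal J}=\sum_{k\in\mathcal J}(V^k-V^{\pi^k})(\rho),\qquad F_{\mathcal J}=\sum_{k\in\mathcal J}(U_{\mathcal J}-V^{\pi^k})(\rho)\ge0 .$$
Let $\alpha_{\mathcal J}$ be the sum of $|\bar Y-\mathcal T_xU_{\mathcal J}|+\text{bonus}$ over all visits to all triples in $\mathcal J$.

**Lemma 6.** *Every epoch satisfies*
$$E_{\mathcal J}\le2\alpha_{\mathcal J}+\frac{F_{\mathcal J}}{4\iota}+C\iota^{16}b^2D .$$

*Proof.* At a visit to $x$ we have $Q^{k+1}(x)\le\max\{0,Q+\text{bonus}\}$ and $\mathcal T_xV^k\ge0$. By (12),
$$(e_k(x))_+\le(Q^k-Q^{k+1})(x)+|\bar Y-\mathcal T_xU_{\mathcal J}|+\text{bonus}+\beta_k(x).$$
The first term sums to at most $1$ for each triple. Then (14) and (7) give
$$E_{\mathcal J}\le2\alpha_{\mathcal J}+2\sum_{k\in\mathcal J}\sum_t\beta_k(x_t^k)+4D\iota. \tag{21}$$

Let $\zeta_{\mathcal J}=\zeta$ in the final epoch, and $\zeta_{\mathcal J}=0$ otherwise. Take $k\in\mathcal J$, a level $i$, $k'=\lfloor k\rfloor_i$, and a triple $x$ chosen by $\pi^k$. By Lemma 3,
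$$f_i^k(s_x)\ge Q^{k'}(x)-Q^k(x)=P_xf_i^k+e_{k'}(x)-e_k(x)\ge P_xf_i^k-(e_k+\zeta_{\mathcal J})(x).$$
So Lemma 4 applies with $g=e_k+\zeta_{\mathcal J}\ge0$. By (14), (15) and $\zeta\le\iota\delta$,
$$f_i^k(\rho)+\langle d^k,g\rangle=(V^{k'}-V^{\pi^k})(\rho)+\langle d^k,\zeta_{\mathcal J}\rangle\le2\iota\,(U_{\mathcal J}-V^{\pi^k})(\rho).$$
The right side of (8) is therefore at most $8\iota^3F_{\mathcal J}+H\iota^2$. Summing Lemma 5 over $x$ gives, for an absolute constant $C_0$,
$$\sum_{k\in\mathcal J}\sum_t\beta_k(x_t^k)\le C_0\iota^6b^2\Lambda^2D+C_0\iota^4F_{\mathcal J}/\Lambda .$$
Take $\Lambda=\lceil8C_0\iota^5\rceil$ and substitute into (21). ∎

### B.4 The Warm-Up

Let $E_0=\sum_{k<\tau}(V^k-V^{\pi^k})(\rho)$. Since $V^k\ge V^*$ for $k\le\tau$, and $V^k$ is nonincreasing,
$$\sum_{k<\tau}(V^*-V^{\pi^k})(\rho)\le E_0,\qquad K(U-V^*)(\rho)\le\frac K\tau E_0\le2\iota E_0. \tag{22}$$

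**Lemma 7.** *We have*
$$E_0\le C\,\Xi\qquad\text{and}\qquad\sum_{x:\,\delta(x)>0}\frac{\sigma(x)^2}{\delta(x)}\le\frac{C\,\Xi}\iota .$$

*Proof.* In this proof, $\mathcal J$ ranges over the warm-up epochs. For $\mathcal J=[k_0,2k_0)$,
$$F_{\mathcal J}=k_0(V^{k_0}-V^*)(\rho)+\sum_{k\in\mathcal J}(V^*-V^{\pi^k})(\rho)\le\sum_{k<2k_0}(V^k-V^{\pi^k})(\rho)\le E_0 .$$
The bound $F_{\{0\}}\le E_0$ is immediate.

The uniform mixture of the policies played in $\mathcal J$ has occupancy $\bar N_{\mathcal J}/|\mathcal J|$. It is suboptimal by at most $g=E_0/|\mathcal J|$. Give it weight $1/(1+g/\varepsilon)$, and give the remaining weight to an optimal policy. The resulting mixture is $\varepsilon$-optimal, so
$$\sum_x\sigma_*(x)\sqrt{\bar N_{\mathcal J}(x)}\le\mathfrak C_\varepsilon\sqrt{|\mathcal J|+E_0/\varepsilon}.$$

The triangle inequality gives $\sigma_{\mathcal J}(x)\le\sigma_*(x)+\sqrt{\mathbb V_x(U_{\mathcal J}-V^*)}$. By Cauchy–Schwarz and (16),
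$$\sum_x\sqrt{\bar N_{\mathcal J}(x)\,\mathbb V_x(U_{\mathcal J}-V^*)}\le\sqrt{2DF_{\mathcal J}}\le\sqrt{2DE_0}.$$
Now use (6) and $\sum_{\mathcal J}\sqrt{|\mathcal J|}\le3\sqrt\tau\le3\sqrt{K/\iota}$. We obtain
$$\Sigma:=\sqrt\iota\sum_{\mathcal J}\sum_x\sigma_{\mathcal J}(x)\sqrt{N_{\mathcal J}(x)}\le C\,\mathfrak C_\varepsilon\sqrt K+C\sqrt{\iota^3\big(D+\mathfrak C_\varepsilon^2/\varepsilon\big)E_0}+D\iota^2 .$$
In particular, $\Sigma\le C(\Xi+\sqrt{\Xi E_0})$.

By (10), each warm-up visit adds at most $3B$ to $\alpha_{\mathcal J}$, and so $\sum_{\mathcal J}\alpha_{\mathcal J}\le C\Sigma+CD\iota^4$. Summing Lemma 6 over the at most $\iota$ epochs gives
$$E_0\le E_0/4+C\big(\Xi+\sqrt{\Xi E_0}\big).$$
Hence $E_0\le C\Xi$ and $\Sigma\le C\Xi$.

For the second claim, let $\delta(x)>0$. This margin was recorded in some epoch $\mathcal J$, at a count $n\le N_{\mathcal J}(x)$. By (10),
$$\delta(x)\ge\sigma_{\mathcal J}(x)\sqrt{\iota/N_{\mathcal J}(x)}+\iota^2/N_{\mathcal J}(x).$$
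We also have $\sigma(x)^2\le3\sigma_{\mathcal J}(x)^2+3\mathbb V_x(U_{\mathcal J}-V^*)+3\mathbb V_x(U-V^*)$. Therefore
$$\frac{\sigma(x)^2}{\delta(x)}\le3\sigma_{\mathcal J}(x)\sqrt{\frac{N_{\mathcal J}(x)}\iota}+\frac{3N_{\mathcal J}(x)}{\iota^2}\Big(\mathbb V_x(U_{\mathcal J}-V^*)+\mathbb V_x(U-V^*)\Big).$$
Sum the right side over all $x$ and all $\mathcal J$. The first terms sum to $3\Sigma/\iota$.

For the second terms, use (6), (16) and $U\le U_{\mathcal J}$. Inequality (16) holds for all policies simultaneously, so it does not matter that $U$ is determined after $\mathcal J$. Each epoch contributes at most $3\iota^{-2}(8F_{\mathcal J}+2D\iota)$. The total is at most $C\Xi/\iota$. ∎

Triples without a margin are handled separately.

**Lemma 8.** *Every policy satisfies $\sum_{x:\,\delta(x)=0}d^\pi(x)\sigma(x)^2\le2(U-V^\pi)(\rho)$.*

*Proof.* Let $\phi(y)=2y-y^2$. Since $\mathcal T_xU\le U(s_x)$ and $r\ge0$,
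$$\sigma(x)^2=\phi(\mathcal T_xU)-\mathbb E\,\phi(r+U(s'))\le\phi(U(s_x))-P_x\phi(U).$$
So from any state, the expected sum of $\sigma^2$ over the rest of the episode is at most $1$. The left side of the lemma is thus at most the probability that $\pi$ visits a triple with $\delta(x)=0$.

Such a triple was never lowered in the warm-up. Hence $U(s_x)=c_t$ and $(U-V^\pi)(s_x)\ge1/2$. Under $\pi$, the process $(U-V^\pi)(s_t)$ is a nonnegative supermartingale. It reaches $1/2$ with probability at most $2(U-V^\pi)(\rho)$. ∎

### B.5 Completing the Proof

*Proof of Theorem 1.* Write $E,F,\alpha,N$ for the quantities of the final epoch, and put $R=\sum_{k\ge\tau}(V^*-V^{\pi^k})(\rho)$. By (22),
$$F\le2\iota E_0+R. \tag{23}$$
By (15), the definition of $\omega_1$ and (22),
$$R\le E+K\langle d^*,\zeta\rangle\le E+11\gamma\omega K\langle d^*,\delta\rangle\le E+2\omega\sqrt L\,E_0. \tag{24}$$
We next bound $\alpha$.

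*Triples with $\delta(x)>0$.* Let $u=\gamma\delta(x)$ and $n_0=L\sigma(x)^2/u^2$, so that $y_n=(n_0/n)^{1/4}$. There are two cases for the bonus at the $n$th visit.

- If $\sigma(x)\ge\sqrt{\iota/n}$, then $\hat\sigma\le5\sigma(x)$, and the bonus is at most $Cuy_n^3+\iota/n$.
- Otherwise, (10) shows that the bonus is at most $B\le3\iota^2/n$.

Together with (5), this shows that the $n$th visit adds at most $u+Cu(y_n^3+W_xy_n^2)+C\iota^2/n$ to $\alpha$. Sum over $n\le N=N(x)$ and use Young's inequality. The contribution of $x$ is at most
$$uN+Cu\big(n_0^{3/4}N^{1/4}+W_x\sqrt{n_0N}\big)+C\iota^3\le2uN+CW_x^3\,un_0+C\iota^3 .$$
By (6) and (15), the terms $2uN$ sum over $x$ to at most $4\gamma F+D\iota$. We have $un_0=16\iota\sqrt L\,\sigma(x)^2/\delta(x)$. By the definition of $\omega_2$ and Lemma 7, the terms $W_x^3un_0$ sum to at most $C\omega\sqrt L\,\Xi$.

*Triples with $\delta(x)=0$.* Each visit adds at most $2B$. By (6) and Lemma 8, these triples satisfy $\sum N(x)\sigma(x)^2\le4F+D\iota$. By (10) and Cauchy–Schwarz, they contribute at most
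$$C\sqrt{D\iota\,(4F+D\iota)}+CD\iota^3\le\frac F{8\iota}+CD\iota^3 .$$

*Combining the bounds.* We have shown that $\alpha\le\big(4\gamma+\frac1{8\iota}\big)F+C\omega\sqrt L\,\Xi$. Since $8\gamma+\frac1{2\iota}\le\sqrt L/\iota\le\frac12$, Lemma 6 and (23) give
$$E\le\frac{\sqrt L}\iota F+C\omega\sqrt L\,\Xi\le\frac R2+2\sqrt L\,E_0+C\omega\sqrt L\,\Xi .$$
Insert this into (24) and use $E_0\le C\Xi$. We get $R\le C\omega\sqrt L\,\Xi$. By (22) and (9), on the good event,
$$\operatorname{Regret}(K)\le C\omega\sqrt L\,\Xi .$$

By (11), the good event and $\{\omega\le2\}$ hold together with probability at least $1-p$. For the expectation, use $\mathbb E\,\omega\le2$. The complement of the good event contributes at most $K\cdot p/(3K)\le1$. Multiplying by $2H$ gives (3) in both forms.

*Memory.* The tables $Q^+,\delta,n,\bar Y,\hat v$ take $O(D)$ numbers. At level $j$, an estimator is needed only for the triples visited in the current level-$j$ block. To evaluate $V^{\lfloor k\rfloor_j}$, it suffices to store the old value of each state updated in that block.

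Level $j$ thus takes $O(\min\{D,b^jH\})$ numbers. The levels with $b^j\le SA$ take $O(D)$ in total. There are at most $2+\log_b(1+\frac K{SA})$ other levels. ∎

## C Proof of Corollary 1

By Cauchy–Schwarz, $\mathfrak C^2\le Z\mathsf v_1$. Theorem 1 with $\varepsilon=\infty$ then gives the bound with $\mathsf v_1$.

For $\mathsf v_2$, work in the units of Appendix B and fix a policy $\pi$. The law of total variance gives
$$\sum_xd^\pi(x)\operatorname{Var}_x\big(r+V^\pi(s')\big)\le\mathsf v_2 .$$
Lemma 4 applies to $f=V^*-V^\pi$ with $g=0$. Combining the two bounds,
$$\langle d^\pi,\sigma_*^2\rangle\le2\mathsf v_2+4(V^*-V^\pi)(\rho).$$
This extends to mixtures by averaging. For $\varepsilon=\mathsf v_2+1/K$, Cauchy–Schwarz then gives $\mathfrak C_\varepsilon^2\le6Z\varepsilon$. Hence
$$\mathfrak C_\varepsilon^2/\varepsilon\le6D,\qquad\mathfrak C_\varepsilon\sqrt K\le\sqrt{6Z\mathsf v_2K}+\sqrt{6D}.$$
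Theorem 1 now gives the bound with $\mathsf v_2$.

In the original units the return lies in $[0,H]$, so its second moment is at most $HV^\pi(\rho)$. Hence $\mathsf v\le\mathsf v_2\le HV^*(\rho)$.

Finally, let $\phi(y)=2Hy-y^2$. As in Lemma 8, $\sigma_*(x)^2\le\phi(V^*(s_x))-P_x\phi(V^*)$. By (13), $\mathsf v_1\le H^2$, and so $\mathfrak C\le\sqrt{H^3SA}$. ∎
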